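\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\pr}{\mathrm{p}}
\newcommand{\ud}{\mathrm{u\text{-}d}}
\newcommand{\vd}{\mathrm{v\text{-}d}}

\title{A short proof of the infinitesimal stability criterion\\
for mean field type differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mean field type differential games on the torus, with
compact control sets and with continuous dynamics that are Lipschitz in the
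state and in the measure. Averboukh characterized the $u$- and $v$-stability of
a semicontinuous function of time and probability by inequalities for its
directional derivatives. We give a short, self-contained proof of this theorem.
On a compact set of distributions of paths and controls we introduce a
continuous functional that measures the violation of the equation of motion.
The derivative inequality then has to be applied only for a single step, at the
last time reached by an approximate solution.

\medskip\noindent\textbf{MSC:} 49N70, 49L20, 49J53, 93A15.
\end{abstract}

\section{Introduction}

In a mean field type differential game, two opponents steer a continuum of
identical interacting agents, and the state of the game is the distribution of
these agents. Such games have been treated with nonanticipative strategies
by Cosso and Pham~\cite{CP}, and with the feedback strategies of Krasovskii and
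Subbotin~\cite{KS} by Averboukh~\cite{AvKS}. The feedback theory is built on
stable functions. A function is stable if one player can answer any
distribution of constant controls of the opponent in such a way that the
function does not change to the disadvantage of the answering player. Stable
functions bound the value of the game from above and from below.

Stability involves all motions on all time intervals, so it is desirable to
have a local test for it. In finite dimensions such tests are given by
directional derivatives~\cite{GSU,Subbotin}, and they belong to viability
theory~\cite{Aubin}. For mean field type games on the torus the test was found
by Averboukh~\cite{AvStab}, following his viability theorem for mean field
type control systems~\cite{AvViab}. Viability theorems are also available for
continuity inclusions, a different model in which the population is moved by
Lipschitz vector fields. Their proofs use Gr\"onwall estimates for the distance
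between the reachable sets and the constraints~\cite{BF,BDF} or, in the upper
semicontinuous case, Zorn's lemma~\cite{BDF}.

The only proof of the criterion known to us is the original one. Its hard part,
sufficiency, is an Euler scheme. To bound the step size from below, the
admissible steps are taken from a finite open cover. A step computed at one
measure must then be carried to nearby measures along optimal plans. This
requires a new metric on the control set, two transport estimates, and two
sequences of measures that are kept close to each other. The limit of the
scheme solves a differential inclusion, and the controls are recovered from it
by a measurable selection theorem.

The aim of this paper is to prove the same theorem without any of these
constructions. We use joint distributions of a Lipschitz path and the controls
of both players, and we do not require the path to obey the controls. The mean
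violation of the equation of motion, called the defect, is a continuous
function on a compact set. Hence there is a last time at which the defect and
the loss in the given function can both be kept small. One step from that time
gives a contradiction unless it is the final time. The length of this step is
irrelevant, so nothing has to be uniform and nothing is transported. The
controls are part of the unknown, so they need not be recovered. Apart from
the standard facts behind the definition of a motion, the proof uses only
compactness and one disintegration.

The ingredients have earlier sources. Arguing at the last time at which an
inequality holds is a standard device in the theory of minimax solutions;
see~\cite{Subbotin} and, for path-dependent equations,
\cite[Proposition~3.8]{BK}. Joint laws of paths and relaxed controls come from
the compactification method of stochastic control~\cite{ENJ,Lacker}. The
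continuation of paths along straight lines and the difference quotients in the
necessity part are taken from~\cite{AvViab,AvStab}. Our contribution is the
sufficiency proof that results from combining these ideas through the defect.

Section~\ref{sect:prelim} fixes the notation and describes the game.
Section~\ref{sect:main} states the theorem, and Section~\ref{sect:defect}
introduces the defect. Sufficiency is proved in Section~\ref{sect:suff} and
necessity in Section~\ref{sect:nec}.

\section{Preliminaries}\label{sect:prelim}

The following notation and standard facts are used throughout.
\begin{itemize}
\item $\pr^i$ and $\pr^{i,j}$ are coordinate projections, and $\phi_\#\mu$ is
the image of a measure $\mu$ under a Borel map $\phi$. The closed ball in
$\rd$ with center $0$ and radius $c$ is denoted by $\mathbb{B}_c$.

\item $\td\triangleq\rd/\mathbb{Z}^d$, and $\|x\|$ is the distance from
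$x\in\td$ to $0$. Thus $\|x+b\|\leq\|x\|+\|b\|$ for $x\in\td$, $b\in\rd$.

\item $\PP(X)$ is the set of Borel probabilities on a metric space $X$, with
the narrow topology, and $\PP^2(X)$ consists of those with finite second
moment. If $X$ is compact, then $\PP(X)=\PP^2(X)$ is compact and is metrized by
the Wasserstein distance $W_2$ \cite[Proposition~7.1.5]{AGS}.

\item If $X,Y$ are compact metric spaces and $\eta\in\PP(X\times Y)$, there is
a Borel family of probabilities $\eta(\cdot|x)$ on $Y$ such that
$\eta(d(x,y))=\eta(dy|x)\,(\pr^1{}_\#\eta)(dx)$ \cite[Theorem~5.3.1]{AGS}.

\item Let $X$ be a compact metric space, $Y$ a metric space, and $\phi$ a
continuous function on $Y\times X$. Then, for measures $\mu$ of a fixed finite
mass,
\begin{equation}\label{eq:param}
(y,\mu)\mapsto\int_X\phi(y,x)\,\mu(dx)\quad\text{is continuous},
\end{equation}
because $y_n\to y$ implies that $\phi(y_n,\cdot)\to\phi(y,\cdot)$ uniformly.
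\end{itemize}

\subsection{Mean field type differential game}

Each agent moves on $\td$ according to $\dot x=f(t,x,m(t),u,v)$, where
$t\in[0,T]$ and $m(t)\in\PP(\td)$ is the distribution of the agents. The first
player chooses $u\in U$ and minimizes $g(m(T))$. The second player chooses
$v\in V$ and maximizes it. The standing assumptions are:
\begin{enumerate}
\item $U$ and $V$ are compact metric spaces;
\item $f:[0,T]\times\td\times\PP(\td)\times U\times V\to\rd$ and
$g:\PP(\td)\to\mathbb{R}$ are continuous;
\item $f$ is Lipschitz in $(x,m)$, uniformly in the other variables.
\end{enumerate}
Fix $R>0$ with $\|f\|\leq R$. For $\omega\in\PP(V)$ we write
$f(t,x,m,u,\omega)\triangleq\int_Vf(t,x,m,u,v)\,\omega(dv)$. This extension of
$f$ is continuous by~\eqref{eq:param}.

A relaxed control of the second player is a measure
$\zeta(d(\theta,v))=\zeta_\theta(dv)\,d\theta$ on $[0,T]\times V$ with
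$\zeta_\theta\in\PP(V)$. These measures form a compact metrizable space
$\mathcal{V}$ in the narrow topology. Given a continuous flow $m(\cdot)$ on
$[s,r]$ and a triple $(y,u,\zeta)\in\td\times U\times\mathcal{V}$, the
trajectory of an agent is the unique solution of
\begin{equation}\label{eq:agent}
x(t)=y+\int_s^tf(\theta,x(\theta),m(\theta),u,\zeta_\theta)\,d\theta,
\qquad t\in[s,r].
\end{equation}
It depends continuously on $(y,u,\zeta)$; see~\cite{Warga}.

A distribution of constant controls of the first player is a probability
$\alpha\in\PP(\td\times U)$. The answers of the second player to $\alpha$ form
the set
\[
\mathcal{D}_1[\alpha]\triangleq
\{\varkappa\in\PP(\td\times U\times\mathcal{V}):\pr^{1,2}{}_\#\varkappa=\alpha\}.
\]

\begin{definition}\label{def:flow}
Let $\varkappa\in\mathcal{D}_1[\alpha]$ and $m_*=\pr^1{}_\#\alpha$. A flow
$m(\cdot)$ on $[s,r]$ is \emph{produced by} $s$, $m_*$ and $\varkappa$ if, for
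every $t\in[s,r]$, the measure $m(t)$ is the law of the point $x(t)$ given
by~\eqref{eq:agent} when $(y,u,\zeta)$ has law $\varkappa$.
\end{definition}

There is exactly one such flow \cite[Section~2]{AvKS}. It is denoted by
$m(\cdot,s,m_*,\varkappa)$. Interchanging the players defines the set
$\mathcal{D}_2[\beta]$ of answers to $\beta\in\PP(\td\times V)$ and the flows
that they produce.

We need one estimate on $f$. For $c,\tau>0$, let $\varpi_c(\tau)$ be the
supremum of $\|f(t',x',m',u,v)-f(t,x,m,u,v)\|$ over all arguments with
$|t'-t|\leq\tau$, $\|x'-x\|\leq c\tau$ and $W_2(m',m)\leq c\tau$. By uniform
continuity, $\varpi_c(\tau)\to0$ as $\tau\downarrow0$. If $m(\theta)$ is the
law at time $\theta$ of a random $c$-Lipschitz path, then $m(\cdot)$ is
$c$-Lipschitz for $W_2$. Hence, for every $c$-Lipschitz path $x(\cdot)$ and all
$u\in U$, $\omega\in\PP(V)$,
\begin{equation}\label{eq:freeze}
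\|f(\theta,x(\theta),m(\theta),u,\omega)-f(t,x(t),m(t),u,\omega)\|
\leq\varpi_c(\tau),\qquad\theta\in[t,t+\tau].
\end{equation}

\subsection{Stability and value function}

For $\psi:[0,T]\times\PP(\td)\to\mathbb{R}$ consider the following two
properties, in which $m_*$ denotes the first marginal of $\beta$ or $\alpha$.
\begin{itemize}
\item[(U)] Whenever $0\leq s<r\leq T$ and $\beta\in\PP(\td\times V)$, some
$\varkappa\in\mathcal{D}_2[\beta]$ satisfies
$\psi(r,m(r,s,m_*,\varkappa))\leq\psi(s,m_*)$.
\item[(V)] Whenever $0\leq s<r\leq T$ and $\alpha\in\PP(\td\times U)$, some
$\varkappa\in\mathcal{D}_1[\alpha]$ satisfies
$\psi(r,m(r,s,m_*,\varkappa))\geq\psi(s,m_*)$.
\end{itemize}

\begin{definition}\label{def:stable}
A lower semicontinuous function $\psi$ is \emph{$u$-stable} if it satisfies (U)
and $\psi(T,\cdot)\geq g$. An upper semicontinuous function $\psi$ is
\emph{$v$-stable} if it satisfies (V) and $\psi(T,\cdot)\leq g$.
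\end{definition}

The next result explains the role of these notions. We use it only for
Corollary~\ref{cor:value}.

\begin{theorem}[{\cite[Theorems 1 and 2]{AvKS}}]\label{th:value}
Assume in addition the Isaacs condition: for all $t,x,m$ and $w\in\rd$,
\[
\min_{u\in U}\max_{v\in V}\langle w,f(t,x,m,u,v)\rangle
=\max_{v\in V}\min_{u\in U}\langle w,f(t,x,m,u,v)\rangle .
\]
Then the game has a value $\Gamma$ in the feedback strategies of~\cite{AvKS},
and $\Gamma$ is both $u$- and $v$-stable. Moreover,
$\psi_2\leq\Gamma\leq\psi_1$ for every $u$-stable $\psi_1$ and every $v$-stable
$\psi_2$.
\end{theorem}

\section{Main result}\label{sect:main}

We recall the derivatives and the sets of feasible directions introduced
in~\cite{AvStab}. Put $\Theta^\tau(x,u,w)\triangleq x+\tau w$.

\begin{definition}\label{def:der}
Let $s\in[0,T)$, $c>0$, $\eta\in\PP^2(\td\times U\times\rd)$ and
$m=\pr^1{}_\#\eta$. The \emph{$v$-derivative} of $\psi$ with radius $c$ is
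\[
\vd_c\psi(s;\eta)\triangleq
\limsup_{\tau\downarrow0,\ W_2(\eta',\eta)\to0}
\frac{\psi(s+\tau,\Theta^\tau{}_\#\eta')-\psi(s,m)}{\tau},
\]
where $\eta'$ ranges over the elements of
$\PP(\td\times U\times\mathbb{B}_c)$ with
$\pr^{1,2}{}_\#\eta'=\pr^{1,2}{}_\#\eta$. It equals $-\infty$ if $\eta$ is not
a limit of such measures. The \emph{$u$-derivative} $\ud_c\psi(s;\eta)$ is
defined in the same way, with $V$, $\liminf$ and $+\infty$ in place of $U$,
$\limsup$ and $-\infty$.
\end{definition}

The velocities available to the second player form the compact convex set
\[
F_1(t,x,m,u)\triangleq\operatorname{co}\{f(t,x,m,u,v):v\in V\}
=\{f(t,x,m,u,\omega):\omega\in\PP(V)\}.
\]
The distance to this set,
\[
h_{t,m}(x,u,w)\triangleq\min_{\omega\in\PP(V)}\|w-f(t,x,m,u,\omega)\|,
\]
is continuous in $(x,u,w)$. For $\alpha\in\PP(\td\times U)$ and
$m=\pr^1{}_\#\alpha$, let $\mathcal{F}_1(t,\alpha)$ be the set of probabilities
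$\eta$ on $\td\times U\times\rd$ such that $\pr^{1,2}{}_\#\eta=\alpha$ and
$w\in F_1(t,x,m,u)$ for $\eta$-a.e.\ $(x,u,w)$. The last requirement means that
$\int h_{t,m}\,d\eta=0$, and it forces $\|w\|\leq R$ almost everywhere.
Interchanging the players defines $\mathcal{F}_2(t,\beta)$ for
$\beta\in\PP(\td\times V)$.

\begin{theorem}[Averboukh~\cite{AvStab}]\label{th:main}
Let assumptions 1--3 hold. A lower semicontinuous function
$\psi:[0,T]\times\PP(\td)\to\mathbb{R}$ satisfies \textup{(U)} if and only if
there is $c>0$ such that
\begin{equation}\label{eq:u}
\inf_{\eta\in\mathcal{F}_2(t,\beta)}\ud_c\psi(t;\eta)\leq0
\quad\text{for all }t\in[0,T),\ \beta\in\PP(\td\times V).
\end{equation}
An upper semicontinuous function $\psi:[0,T]\times\PP(\td)\to\mathbb{R}$
satisfies \textup{(V)} if and only if there is $c>0$ such that
\begin{equation}\label{eq:v}
\sup_{\eta\in\mathcal{F}_1(t,\alpha)}\vd_c\psi(t;\eta)\geq0
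\quad\text{for all }t\in[0,T),\ \alpha\in\PP(\td\times U).
\end{equation}
In both cases one can take $c=R$. Thus, for such functions, $u$-stability is
equivalent to~\eqref{eq:u} together with $\psi(T,\cdot)\geq g$, and
$v$-stability is equivalent to~\eqref{eq:v} together with
$\psi(T,\cdot)\leq g$.
\end{theorem}

\begin{remark}
The terminal inequalities in Definition~\ref{def:stable} are those
of~\cite{AvKS}. In the 2019 text of~\cite{AvStab} they are printed with the
opposite signs, both in the definition and in the theorem. The equivalences
above do not involve $g$, so they give the theorem under either convention.
That text also lists the time $t=T$, which we omit because the derivatives are
not defined there.
\end{remark}

Combining Theorems~\ref{th:value} and~\ref{th:main}, we recover the description
of the value given in~\cite{AvStab}.

\begin{corollary}\label{cor:value}
Under assumptions 1--3 and the Isaacs condition, a continuous function $\psi$
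is the value of the game if and only if $\psi(T,\cdot)=g$ and both~\eqref{eq:u}
and~\eqref{eq:v} hold for some $c>0$.
\end{corollary}

Interchanging the players and replacing $\psi$ by $-\psi$ turns (U) into (V)
and~\eqref{eq:u} into~\eqref{eq:v}. It is therefore enough to prove the second
equivalence in Theorem~\ref{th:main}.

\section{Distributions of paths and their defect}\label{sect:defect}

In this section and the next one, fix $c>0$, times $0\leq s<r\leq T$ and
$\alpha\in\PP(\td\times U)$, and put $m_*\triangleq\pr^1{}_\#\alpha$. Let
$\Omega$ be the set of all triples $a=(x(\cdot),u,\zeta)$, where
$x(\cdot):[0,T]\to\td$ is $c$-Lipschitz, $u\in U$ and $\zeta\in\mathcal{V}$.
With uniform convergence of paths, $\Omega$ is a compact metrizable space by
the Arzel\`a--Ascoli theorem. The set
\[
\MM\triangleq\{\nu\in\PP(\Omega):(x(s),u)\text{ has law }\alpha
\text{ under }\nu\}
\]
is closed, hence compact. It is nonempty, as one sees by taking constant paths
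and a fixed $\zeta$.

For $\nu\in\MM$, let $m_\nu(t)$ be the law of $x(t)$ under $\nu$. For
$t\in[s,r]$, define the residual of equation~\eqref{eq:agent} and the
\emph{defect} by
\begin{align*}
\delta(t,\nu,a)&\triangleq x(t)-x(s)
-\int_s^tf(\theta,x(\theta),m_\nu(\theta),u,\zeta_\theta)\,d\theta\ \in\td,\\
D(t,\nu)&\triangleq\int_\Omega\max_{t'\in[s,t]}\|\delta(t',\nu,a)\|\,\nu(da).
\end{align*}

\begin{lemma}\label{lm:cont}
The maps $(t,\nu)\mapsto m_\nu(t)$ and $(t,\nu)\mapsto D(t,\nu)$ are
continuous.
\end{lemma}

\begin{proof}
For the first map, apply~\eqref{eq:param} to $(t,a)\mapsto\varphi(x(t))$ with
$\varphi\in C(\td)$. The integral in the definition of $\delta$ equals
\[
\int_{[0,T]\times V}\mathbf{1}_{[s,t]}(\theta)\,
f(\theta,x(\theta),m_\nu(\theta),u,v)\,\zeta(d(\theta,v)).
\]
Replace the indicator by
$\max\{0,\,1-k\operatorname{dist}(\theta,[s,t])\}$. The integral becomes
continuous in $(t,\nu,a)$ by~\eqref{eq:param}. It changes by at most $R/k$,
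since the time marginal of $\zeta$ is the Lebesgue measure. Letting
$k\to\infty$ shows that $\delta$ is continuous. So is
$\max_{t'\in[s,t]}\|\delta(t',\nu,a)\|$, and~\eqref{eq:param} gives the
continuity of $D$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}. Sufficiency}\label{sect:suff}

Let $\psi$ be upper semicontinuous and satisfy~\eqref{eq:v} with the constant
$c$. We first show that every element of $\MM$ can be continued for a short
time at a small cost.

\begin{lemma}\label{lm:step}
For all $t\in[s,r)$, $\nu\in\MM$ and $\varepsilon>0$ there are
$\tau\in(0,r-t]$ and $\nu'\in\MM$ such that
\[
\psi(t+\tau,m_{\nu'}(t+\tau))\geq\psi(t,m_\nu(t))-\varepsilon\tau,
\qquad
D(t+\tau,\nu')\leq D(t,\nu)+\varepsilon\tau .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $(x(t),u)$ under $\nu$, and put $m\triangleq m_\nu(t)$,
$h\triangleq h_{t,m}$. By~\eqref{eq:v}, some $\eta\in\mathcal{F}_1(t,\mu)$ has
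$\vd_c\psi(t;\eta)>-\varepsilon$. Since $h$ is continuous and
$\int h\,d\eta=0$, Definition~\ref{def:der} provides $\tau\in(0,r-t]$ and
$\eta'\in\PP(\td\times U\times\mathbb{B}_c)$ with $\pr^{1,2}{}_\#\eta'=\mu$ and
\begin{equation}\label{eq:choice}
\psi(t+\tau,\Theta^\tau{}_\#\eta')\geq\psi(t,m)-\varepsilon\tau,\qquad
\int h\,d\eta'\leq\frac{\varepsilon}{3},\qquad
\varpi_c(\tau)\leq\frac{\varepsilon}{3}.
\end{equation}

Draw $a=(x(\cdot),u,\zeta)$ with law $\nu$, and then draw $w$ with conditional
law $\eta'(\cdot|x(t),u)$. The triple $(x(t),u,w)$ has law $\eta'$. In a fixed
dense sequence of $\PP(V)$, let $\omega$ be the first term such that
\begin{equation}\label{eq:omega}
\|w-f(t,x(t),m,u,\omega)\|<h(x(t),u,w)+\varepsilon/3 .
\end{equation}
Define $a'=(x'(\cdot),u,\zeta')\in\Omega$ by
\[
(x'(\theta),\zeta'_\theta)\triangleq
\begin{cases}
(x(\theta),\ \zeta_\theta),&\theta\leq t,\\
(x(t)+(\theta-t)w,\ \omega),&\theta>t.
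\end{cases}
\]
For each term of the sequence, \eqref{eq:omega} is an open condition on
$(a,w)$, so $a'$ is a Borel function of $(a,w)$. Let $\nu'$ be the law of $a'$.
Then $\nu'\in\MM$ and $m_{\nu'}(t+\tau)=\Theta^\tau{}_\#\eta'$. Hence the first
claim is contained in~\eqref{eq:choice}.

Nothing has changed up to time $t$. Therefore $m_{\nu'}=m_\nu$ and
$\delta(\cdot,\nu',a')=\delta(\cdot,\nu,a)$ on $[s,t]$, while for
$t'\in[t,t+\tau]$
\[
\delta(t',\nu',a')=\delta(t,\nu,a)+\int_t^{t'}
\bigl[w-f(\theta,x'(\theta),m_{\nu'}(\theta),u,\omega)\bigr]\,d\theta .
\]
By~\eqref{eq:freeze}, \eqref{eq:choice} and~\eqref{eq:omega}, the integrand has
norm at most $h(x(t),u,w)+2\varepsilon/3$. Taking the maximum over
$t'\in[s,t+\tau]$ and then the expectation, we obtain
\[
D(t+\tau,\nu')\leq D(t,\nu)
+\tau\Bigl(\int h\,d\eta'+\frac{2\varepsilon}{3}\Bigr)
\leq D(t,\nu)+\varepsilon\tau .\qedhere
\]
\end{proof}

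\begin{proof}[Proof of Theorem~\ref{th:main}. Sufficiency]
For $\varepsilon>0$, let $K_\varepsilon$ be the set of pairs
$(t,\nu)\in[s,r]\times\MM$ such that
\[
\psi(t,m_\nu(t))\geq\psi(s,m_*)-\varepsilon(t-s),\qquad
D(t,\nu)\leq\varepsilon(t-s).
\]
This set contains $\{s\}\times\MM$. It is compact by Lemma~\ref{lm:cont} and
the upper semicontinuity of $\psi$. Choose $(t,\nu)\in K_\varepsilon$ with the
largest $t$. If $t<r$, Lemma~\ref{lm:step} gives a pair
$(t+\tau,\nu')\in K_\varepsilon$ with $\tau>0$, a contradiction. Hence $t=r$.

Thus the compact sets $\{\nu\in\MM:(r,\nu)\in K_\varepsilon\}$ are nonempty.
They decrease as $\varepsilon\downarrow0$, so they have a common point $\nu$,
and
\[
\psi(r,m_\nu(r))\geq\psi(s,m_*),\qquad D(r,\nu)=0 .
\]
The equality says that, $\nu$-almost surely, $x(\cdot)$ is the solution
of~\eqref{eq:agent} with $y=x(s)$ and $m(\cdot)=m_\nu(\cdot)$. Let $\varkappa$
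be the law of $(x(s),u,\zeta)$ under $\nu$. Then
$\varkappa\in\mathcal{D}_1[\alpha]$, and
$m_\nu(\cdot)=m(\cdot,s,m_*,\varkappa)$ on $[s,r]$ by
Definition~\ref{def:flow}. This proves (V).
\end{proof}

\section{Proof of Theorem~\ref{th:main}. Necessity}\label{sect:nec}

Here the feasible direction is obtained, as in~\cite{AvStab}, as a limit of
distributions of mean velocities.

\begin{proof}[Proof of Theorem~\ref{th:main}. Necessity]
Assume (V). Fix $s\in[0,T)$ and $\alpha\in\PP(\td\times U)$, and put
$m_*\triangleq\pr^1{}_\#\alpha$. For $\tau\in(0,T-s]$, take
$\varkappa\in\mathcal{D}_1[\alpha]$ given by (V) for $r=s+\tau$, and let
$m(\cdot)$ be the flow that it produces. Let $(y,u,\zeta)$ have law
$\varkappa$, let $x(\cdot)$ solve~\eqref{eq:agent}, and put
\[
w\triangleq\frac1\tau\int_s^{s+\tau}
f(\theta,x(\theta),m(\theta),u,\zeta_\theta)\,d\theta\ \in\mathbb{B}_R .
\]
The law $\eta_\tau$ of $(y,u,w)$ satisfies $\pr^{1,2}{}_\#\eta_\tau=\alpha$ and
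$\Theta^\tau{}_\#\eta_\tau=m(s+\tau)$. Hence
\begin{equation}\label{eq:quot}
\psi(s+\tau,\Theta^\tau{}_\#\eta_\tau)\geq\psi(s,m_*).
\end{equation}
The trajectories are $R$-Lipschitz. By~\eqref{eq:freeze}, $w$ is therefore
within $\varpi_R(\tau)$ of the vector
$\frac1\tau\int_s^{s+\tau}f(s,y,m_*,u,\zeta_\theta)\,d\theta$, which belongs to
the compact convex set $F_1(s,y,m_*,u)$. Consequently
$\int h_{s,m_*}\,d\eta_\tau\leq\varpi_R(\tau)$.

Since $\PP(\td\times U\times\mathbb{B}_R)$ is compact, $\eta_\tau$ converges in
$W_2$ to some $\eta$ along a sequence $\tau\downarrow0$. The limit satisfies
$\pr^{1,2}{}_\#\eta=\alpha$ and $\int h_{s,m_*}\,d\eta=0$, so
$\eta\in\mathcal{F}_1(s,\alpha)$. By~\eqref{eq:quot},
$\vd_R\psi(s;\eta)\geq0$. Thus~\eqref{eq:v} holds with $c=R$.
\end{proof}

\begin{remark}
The Lipschitz assumption served only to make trajectories and flows unique. If
$f$ is merely continuous, define an answer to $\alpha$ as a law of
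$(x(\cdot),u,\zeta)$ under which $(x(s),u)$ has law $\alpha$
and~\eqref{eq:agent} holds almost surely, with $y=x(s)$ and with $m(t)$ the law
of $x(t)$. Define answers to $\beta$ symmetrically. With (U) and (V) understood
in this way, the same arguments prove Theorem~\ref{th:main} without
assumption~3.
\end{remark}

\end{document}
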